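\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mode}{mode}
\DeclareMathOperator{\artanh}{artanh}

\title{A Sharp Gaussian Bound on Membership Inference\\ for Random-Allocation DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DP-SGD with random allocation sends each record to one random step of every epoch. We prove that, for membership inference with equal priors, it is at least as private as the Gaussian mechanism with the chi-square divergence of its dominating pair. For all numbers of steps $M$, numbers of epochs $E$ and noise multipliers $\sigma$, every attack has accuracy at most
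\[
 \Phi\Bigl(\tfrac12\sqrt{E\ln\bigl(1+(e^{1/\sigma^2}-1)/M\bigr)}\Bigr),
\]
where $\Phi$ is the standard normal distribution function. There is no error term, and no function of this chi-square divergence gives a smaller bound. The result removes the factor $\sqrt{\pi/2}$ lost by the closed form of Ertan and van Dijk. It also shows that calibration to the Gaussian differential privacy limit is valid at every finite size, which they left open. In their nine training settings, the noise above the exact minimum falls from about $15\%$ to $25\%$ to at most $0.31\%$.
\end{abstract}

\section{Introduction}

The privacy of DP-SGD \citep{Abadi} comes from Gaussian noise and from uncertainty about when a record is used. Under \emph{random allocation}, a record enters exactly one of the $M$ steps in each of $E$ epochs. The worst case for privacy is then a test between a Gaussian distribution $P_M^{\otimes E}$ and a Gaussian mixture $Q_M^{\otimes E}$ \citep{Chua,FS25}. If $\tau$ is their total variation distance, a membership inference attack with equal priors has accuracy at most $(1+\tau)/2$.

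\citet[Theorem~3.3]{EvD} bound $\tau$ through the chi-square divergence of this pair,
\begin{equation}
 c_E=\Bigl(1+\frac{e^{1/\sigma^2}-1}{M}\Bigr)^E-1 .
 \label{eq:c}
\end{equation}
They prove $\tau\le U(c_E)$, where $U(c)=\sqrt c/2$ for $c\le1$ and $U(c)=c/(1+c)$ for $c\ge1$. This can be solved for $\sigma$, but even as $E/M\to0$ at fixed $\sigma$ it is too large by the factor $\sqrt{\pi/2}$. In their training runs the extra noise costs up to $2.38$ points of mean test accuracy. They also derive a second formula for $\sigma$ from a central limit theorem. It is numerically very accurate, but whether it meets the target at finite $M$ and $E$ is left open \citep[Appendix~B.3]{EvD}.

We show that it always does, by proving the stronger inequality
\begin{equation}
 \tau\le 2\Phi(\mu/2)-1,\qquad
 \mu^2=\ln(1+c_E)=E\ln\Bigl(1+\frac{e^{1/\sigma^2}-1}{M}\Bigr).
 \label{eq:main}
\end{equation}
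The right side is the total variation between $N(0,1)$ and $N(\mu,1)$, whose chi-square divergence is also $c_E$. For arbitrary pairs of distributions $U$ cannot be improved, so the proof has to use the structure of random allocation.

\textbf{Contributions.}
\begin{enumerate}
\item \emph{A sharp closed-form bound} (Theorem~\ref{thm:main}). We prove \eqref{eq:main} for all $M$, $E$ and $\sigma$. It is the best bound in terms of $c_E$, even when $M$ is fixed (Proposition~\ref{prop:sharp}).
\item \emph{A noise multiplier} (Corollary~\ref{cor:sigma}). Solving \eqref{eq:main} for $\sigma$ gives a one-line calibration that needs no search or numerical certificate. It is within $0.31\%$ of the exact $\sigma$ in the nine main training settings of \citet{EvD}.
\item \emph{One half of the trade-off curve} (Corollary~\ref{cor:half}). The pair satisfies the inequality of $\mu$-Gaussian differential privacy at every type-I error above $\Phi(-\mu/2)$. For $M\ge2$ this cannot hold on the whole curve.
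\end{enumerate}

\textbf{Organization.} Section~\ref{sec:setting} fixes the model. Section~\ref{sec:bound} states the results, and Section~\ref{sec:two} reduces the theorem to two propositions. Section~\ref{sec:numbers} compares noise levels, and Section~\ref{sec:related} covers related work and limitations. The remaining proofs are in the appendix.

\section{Setting}
\label{sec:setting}

\textbf{The training algorithm.} We use Algorithm~1 of \citet{EvD}. Independently for each record and each epoch, one of the $M$ steps is drawn uniformly. A step sums the gradients of its records, each clipped to norm $C$, adds $N(0,\sigma^2C^2I)$ and divides by a public constant. Neighboring datasets differ in that one record is replaced by a record with zero gradient.

\textbf{The membership test.} Let $P_{\rm out}$ and $Q_{\rm out}$ be the distributions of the released model without and with that record. With equal priors the best attack has accuracy $\operatorname{Acc}^*=\frac12+\frac12\TV(P_{\rm out},Q_{\rm out})$. We write $T(P,Q)(\alpha)$ for the least type-II error at type-I error $\alpha$. For $N(0,1)$ against $N(\mu,1)$ it equals $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ \citep{DRS}.

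\textbf{The Gaussian pair.} Put $t=1/\sigma$, $P_M=N(0,I_M)$ and $Q_M=\frac1M\sum_jN(te_j,I_M)$. The reduction of \citet{Chua} and \citet{FS25}, in the form given by \citet[Section~2]{EvD}, states that
\begin{equation}
 \TV(P_{\rm out},Q_{\rm out})\le\tau:=\TV(P_M^{\otimes E},Q_M^{\otimes E}),\qquad
 T(P_{\rm out},Q_{\rm out})\ge T(P_M^{\otimes E},Q_M^{\otimes E}).
 \label{eq:transfer}
\end{equation}
Under $P_M$, the likelihood ratio of one epoch is $L_M=\frac1M\sum_je^{tX_j-t^2/2}$ with independent standard Gaussians $X_j$. The likelihood ratio $\Lambda$ of $E$ epochs is a product of $E$ independent copies of $L_M$. Hence
\[
 \E\Lambda=1,\qquad \E\Lambda^2=1+c_E=e^{\mu^2},\qquad \tau=\E(1-\Lambda)_+=\E(\Lambda-1)_+ .
\]
For a target $\lambda\in(0,1)$, the \emph{exact} $\sigma$ is the least $\sigma$ with $\tau\le\lambda$. We denote it by $\sigma_\lambda$.

\section{The Gaussian Bound}
\label{sec:bound}

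We now state the bound, show that it is optimal, and solve it for $\sigma$. Throughout, $\mu$ is as in \eqref{eq:main}.

\begin{theorem}[Gaussian bound]
\label{thm:main}
For all integers $M,E\ge1$ and every $\sigma>0$,
\[
 \TV(P_M^{\otimes E},Q_M^{\otimes E})\le2\Phi(\mu/2)-1,\qquad \operatorname{Acc}^*\le\Phi(\mu/2).
\]
\end{theorem}

The new bound never exceeds $U(c_E)$, because $U$ also applies to $N(0,1)$ and $N(\mu,1)$. It is at most $\sqrt{c_E/(2\pi)}$, so for $c_E\le1$ it improves on $U(c_E)$ by at least the factor $\sqrt{\pi/2}$. When $\sigma$ is fixed, $M\to\infty$ and $E/M\to r\in[0,\infty)$, its ratio to $\tau$ tends to one, by the limits in \citet[Theorem~3.5 and Appendix~C.6]{EvD}.

\begin{proposition}[Optimality]
\label{prop:sharp}
Equality holds in \eqref{eq:main} when $M=1$. For every fixed $M$ and $c>0$, the supremum of $\tau$ over all $(E,\sigma)$ with $c_E=c$ is $2\Phi(\frac12\sqrt{\ln(1+c)})-1$.
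\end{proposition}

\begin{corollary}[Noise multiplier]
\label{cor:sigma}
Let $\lambda\in(0,1)$ and $\mu_\lambda=2\Phi^{-1}(\frac{1+\lambda}2)$. Every $\sigma$ at least as large as
\begin{equation}
 \sigma_\star=\Bigl[\ln\bigl\{1+M\bigl(e^{\mu_\lambda^2/E}-1\bigr)\bigr\}\Bigr]^{-1/2}
 \label{eq:sigma}
\end{equation}
gives $\tau\le\lambda$. This includes the second formula $\sigma=[\ln(1+M\mu_\lambda^2/E)]^{-1/2}$ of \citet{EvD}. Moreover $\sigma_\lambda^2\le\sigma_\star^2\le\sigma_\lambda^2+\frac12$.
\end{corollary}

\begin{corollary}[One half of the trade-off curve]
\label{cor:half}
For all $M$, $E$ and $\sigma$,
\[
 T(P_M^{\otimes E},Q_M^{\otimes E})(\alpha)\ge G_\mu(\alpha)\qquad\text{for }\Phi(-\mu/2)\le\alpha\le1 .
\]
If $M\ge2$, this inequality fails at some smaller $\alpha$.
\end{corollary}

\section{Two Comparisons with a Gaussian Shift}
\label{sec:two}

We prove the theorem by two arguments that cover complementary ranges. The ranges are separated by the ratio of two divergences of one epoch, the Kullback--Leibler divergence $D=\E[L_M\ln L_M]$ and the chi-square divergence $c_1$. The ratio $D/c_1$ is near $\frac12$ when $L_M$ is concentrated, and it is small when rare large values carry $c_1$.

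The first argument moves variance from a lognormal variable into the epochs while keeping the second moment fixed. The sign of the change in total variation is governed by the mode of an auxiliary product of lognormal sums. We locate this mode using the theory of generalized gamma convolutions.

\begin{proposition}[Interpolation]
\label{prop:interp}
Let $M\ge2$. If $E=1$ or $D\ge c_1/e$, then \eqref{eq:main} holds.
\end{proposition}

The second argument uses the convexity of $\ln\Lambda$ as a function of the Gaussian coordinates.

\begin{proposition}[Convexity]
\label{prop:convex}
If \eqref{eq:main} fails, then $\mu<0.64$ and $ED\ge\frac{\pi+2}{4\pi}\,\mu^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $M=1$ the pair is a Gaussian shift of length $t\sqrt E=\mu$, and equality holds. Let $M\ge2$ and suppose that \eqref{eq:main} fails. The two propositions give $E\ge2$ and $\mu<0.64$. So $v=\mu^2/E<0.2048$, and $c_1=e^v-1\le1.11v$. Proposition~\ref{prop:convex} also gives
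\[
 D\ge0.409\,v>1.11\,v/e\ge c_1/e ,
\]
which contradicts Proposition~\ref{prop:interp}. The bound on $\operatorname{Acc}^*$ follows from \eqref{eq:transfer}.
\end{proof}

\section{Noise of Calibration}
\label{sec:numbers}

Table~\ref{tab:noise} evaluates \eqref{eq:sigma} in the nine training settings of \citet{EvD}, where attack accuracy is capped at $0.55$. We ran no training. For scale, the accountant in their experiments returned $0.24\%$ to $0.52\%$ more noise than the exact $\sigma$, which changed mean accuracy by at most $0.06$ points.

\begin{table}[ht]
\caption{Noise multipliers for $\lambda=0.10$, rounded to four decimals. The \emph{exact} $\sigma$ and the \emph{earlier} closed form are taken from \citet{EvD}. \emph{New} is \eqref{eq:sigma}.}
\label{tab:noise}
\centering
\begin{tabular}{rrccccc}
\toprule
&&\multicolumn{3}{c}{$\sigma$}&\multicolumn{2}{c}{noise above exact}\\
\cmidrule(lr){3-5}\cmidrule(lr){6-7}
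$M$&$E$&exact&earlier&new&earlier&new\\
\midrule
100&10&1.4262&1.7370&1.4274&21.8\%&0.08\%\\
100&20&1.9071&2.3621&1.9075&23.9\%&0.02\%\\
100&40&2.6105&3.2689&2.6107&25.2\%&0.01\%\\
250&10&1.0245&1.2088&1.0263&18.0\%&0.18\%\\
250&20&1.3094&1.5826&1.3101&20.9\%&0.05\%\\
250&40&1.7328&2.1352&1.7330&23.2\%&0.01\%\\
500&10&0.8344&0.9592&0.8370&15.0\%&0.31\%\\
500&20&1.0260&1.2093&1.0268&17.9\%&0.09\%\\
500&40&1.3101&1.5829&1.3105&20.8\%&0.02\%\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work and Limitations}
\label{sec:related}

\textbf{Random allocation.} The closest work is \citet{EvD}. Earlier, \citet{vDE} gave a Berry--Esseen bound under a lower bound on $\sigma$, together with an asymptotic Gaussian guarantee. The corresponding limit for Poisson subsampling is due to \citet{Bu}. The divergence \eqref{eq:c} follows from the R\'enyi computations of \citet{FS25} and \citet{DCO}. Numerical accountants are given by \citet{FS26a,FS26b}. The second of these papers also reports a companion result, that the privacy loss over many steps is approximately Gaussian with variance given by the chi-square divergence. We know that result only through its descriptions there and in \citet{FMT}, which present it as an approximation with correction terms. Theorem~\ref{thm:main} is a one-sided inequality that needs no correction.

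\textbf{Methods.} Replacing a lognormal sum by the lognormal variable with the same two moments is the approximation of \citet{Fenton}. Our theorem determines the sign of its error for $\E|\Lambda-1|$. The interpolation is in the style of \citet{Kahane}, and the unimodality it needs comes from \citet{Thorin}, \citet{Yamazato} and \citet{Bondesson15}. The recursion in Lemma~\ref{lem:order} is modeled on the random continued fraction of \citet{LS}. The variable $W$ of Lemma~\ref{lem:W} is a zero-bias transform about the mean \citep{GR}. The use of Ehrhard's inequality to control a convex function of a Gaussian vector appears, for example, in \citet{PV}.

\textbf{Limitations.} No function of $c_E$ alone stays close to $\tau$ at very small $\sigma$ \citep[Appendix~D]{EvD}, so a numerical accountant remains better there. Our proof uses the same $M$ and $\sigma$ in all epochs. Corollary~\ref{cor:half} does not cover small false-positive rates, and $\mu$ should not be reported as a full Gaussian differential privacy parameter.

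\section{Conclusion}

Among random-allocation pairs with a given chi-square divergence, the plain Gaussian shift has the largest total variation. The Gaussian prediction of attack accuracy is therefore a guarantee at every finite size, and it can be used directly to set the noise.

\appendix

\section{Notation and Standard Facts}

\textbf{Notation.} Let $Z$ be a standard Gaussian with density $\varphi$, and let $V_w=e^{\sqrt wZ-w/2}$. Then $\E(1-V_w)_+=2\Phi(\sqrt w/2)-1$. We write $f_X$ for the density of $X$. When we build a distribution as a sum or product, the parts are independent. We write $X\preceq X'$, the \emph{convolution order}, if $X'$ has the distribution of $X+\xi$ with $\xi\ge0$ independent of $X$. This order is transitive and is preserved by adding an independent term.

\textbf{Standard results.} Let $\cS$ be the cone of Stieltjes functions, the finite functions $b+\int_{[0,\infty)}(s+x)^{-1}m(\mathrm dx)$ of $s>0$ with $b\ge0$ and $m\ge0$. We abbreviate completely monotone by CM.

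\begin{fact}[{\citealp[Chapters~1--3, 6 and~7]{SSV}}]
\label{fact:S}
Let $f\ge0$ on $(0,\infty)$. Then $f\in\cS$ if and only if $f$ extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\Im f(s)\le0$ for $\Im s>0$. The last inequality may be replaced by $\Im(sf(s))\ge0$. If $0\ne f\in\cS$, then $1/(sf(s))\in\cS$, and $f$, $(sf(s))'$ and $e^{-sf(s)}$ are CM. Both $\cS$ and the CM functions are closed under finite-valued mixtures and pointwise limits. Products of CM functions are CM. A CM function with limit $1$ at $0$ is the Laplace transform of a nonnegative random variable.
\end{fact}

Let $\cG$ be the class of generalized gamma convolutions, the limits in distribution of finite sums of independent gamma variables.

\begin{fact}
\label{fact:G}
A nonnegative variable with Laplace transform $\psi$ is in $\cG$ if and only if $-\psi'/\psi\in\cS$. Every $X\in\cG$ is self-decomposable, that is, $X\preceq zX$ for $z\ge1$ \citep[Chapter~3]{Bondesson92}, and is therefore unimodal \citep{Yamazato}. The class contains the lognormal variables \citep{Thorin}. It is closed under scaling, independent sums and independent products \citep{Bondesson15}.
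\end{fact}

\begin{fact}[\citealp{Ehrhard}]
\label{fact:ehrhard}
If $X$ is a standard Gaussian vector and $f$ is convex, then $x\mapsto\Phi^{-1}(\Pr(f(X)\le x))$ is concave.
\end{fact}

\begin{fact}[Two crossings, as in \citealp{KN}]
\label{fact:chord}
Let a signed measure $m$ on $(0,\infty)$ have total mass zero, and be nonnegative on $[x_1,x_2]$ and nonpositive elsewhere, where $0<x_1<x_2<\infty$. For concave $f$, whenever the integrals exist,
\[
 \int f\dd m\ge\frac{f(x_2)-f(x_1)}{x_2-x_1}\int x\,m(\mathrm dx).
\]
\end{fact}
This holds because $f$ minus its chord through $x_1$ and $x_2$ has the same sign as $m$.

\textbf{Modes.} Call a variable \emph{regular} if it is the product of some $V_w$, $w>0$, and a positive variable with finite moments of all real orders. Its density is smooth and positive on $(0,\infty)$. The density and its derivatives decay faster than every power at $0$ and at $\infty$. Let $\mode(X)$ be the largest $K\ge0$ such that $f_X$ is nondecreasing on $(0,K]$. Since $f_{X+\xi}(x)=\E f_X(x-\xi)$,
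\begin{equation}
 X\preceq X'\quad\Longrightarrow\quad\mode(X)\le\mode(X').
 \label{eq:mode}
\end{equation}
If $X\in\cG$ is regular, then by unimodality $0<\mode(X)<\infty$, and $f_X'$ is zero at the mode and nonpositive after it.

\section{Proofs}

\subsection{Products preserve the convolution order}

\begin{lemma}
\label{lem:order}
If $R,X\in\cG$ and $X\preceq X'$, then $RX\preceq RX'$.
\end{lemma}

\begin{proof}
First let $R=\sum_ix_i\Gamma_i$ and $X=b+\sum_jy_j\Gamma'_j$ be finite nonempty sums of unit-scale gamma variables, with $x_i,y_j>0$ and $b\ge0$. We claim that
\[
 m_X(s)=\frac{\E[Re^{-sRX}]}{\E e^{-sRX}}\in\cS .
\]
Weight the joint distribution by $e^{-sRX}$. Given $X$, the variable $R$ is then distributed as $\sum_ix_i\Gamma_i/(1+sx_iX)$, and similarly for $X$ given $R$. So the weighted distribution is stationary for the Gibbs sampler
\[
 R_n(s)=\sum_i\frac{x_i\Gamma_{i,n}}{1+sx_iX_{n-1}(s)},\qquad
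 X_n(s)=b+\sum_j\frac{y_j\Gamma'_{j,n}}{1+sy_jR_n(s)},
\]
which uses fresh gamma variables for each $n$ and the same ones for all $s$. Start from $X_0=1$. If $f\in\cS$ and $x>0$, then $x/(1+sxf)=1/\{s(f+1/(xs))\}$ is in $\cS$. By induction every realization of $R_n$ and $X_n$ is in $\cS$, and so is $\E R_n$.

Fix $s$, and drive a stationary copy $(\tilde R_n,\tilde X_n)$ with the same gamma variables. Both $X_n$ and $\tilde X_n$ are at most $\bar X_n=b+\sum_jy_j\Gamma'_{j,n}$. On that range, with $\bar x=\max_ix_i$,
\[
 \Bigl|\frac{\partial\ln X_n}{\partial\ln R_n}\Bigr|\le1,\qquad
 \Bigl|\frac{\partial\ln R_{n+1}}{\partial\ln X_n}\Bigr|\le\frac{s\bar x\bar X_n}{1+s\bar x\bar X_n}.
\]
The last bounds are independent, identically distributed and less than one. Hence $R_n/\tilde R_n\to1$ almost surely. Both variables are at most $\sum_ix_i\Gamma_{i,n}$, so uniform integrability gives $\E R_n(s)\to m_X(s)$. This proves the claim.

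For a constant $x\ge0$, the claim and Fact~\ref{fact:S} show that
\[
 \frac{\E e^{-sR(X+x)}}{\E e^{-sRX}}=\exp\Bigl(-s\int_0^xm_{X+y}(s)\dd y\Bigr)
\]
is CM. By taking limits, the left side is CM for all $R,X\in\cG$. Averaging over $x=\xi$ shows that $\E e^{-sRX'}/\E e^{-sRX}$ is CM. Its limit at $0$ is $1$, so $RX\preceq RX'$.
\end{proof}

\subsection{Shifted lognormal sums}

Fix $M\ge2$ and $u>0$, and put $a=e^u$. Let $Y,Y_1,\dots,Y_M$ be independent copies of $V_u$, and define
\[
 L_{ij}=\frac{a^iY_1+a^jY_2+Y_3+\dots+Y_M}M,\qquad L=L_{00},\qquad J=\binom M2^{-1}\sum_{i<j}Y_iY_j .
\]
The Cauchy--Schwarz inequality gives $J\le L^2$. Completing the square gives
\begin{equation}
 \E[Y^jf(Y)]=a^{j(j-1)/2}\,\E f(a^jY).
 \label{eq:shift}
\end{equation}
Here and below, test functions and their derivatives grow at most like a power at $0$ and $\infty$. By \eqref{eq:shift} and symmetry,
\begin{equation}
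 \begin{gathered}
 \E[Lf(L)]=\E f(L_{10}),\qquad \E[Jf(L)]=\E f(L_{11}),\\
 \E[L^2f(L)]=\frac aM\E f(L_{20})+\frac{M-1}M\E f(L_{11}).
 \end{gathered}
 \label{eq:bias}
\end{equation}
Let $v(u)=\ln\E L^2=\ln(1+(a-1)/M)$, so that $v'(u)=a/(a+M-1)$. The heat equation $\partial_u\E f(V_u)=\frac12\E[V_u^2f''(V_u)]$ and \eqref{eq:shift} give $\partial_u\E f(L)=\frac a{2M}\E f''(L_{20})$. With \eqref{eq:bias} this becomes
\begin{equation}
 \partial_u\E f(L)-\frac{v'(u)}2\E[L^2f''(L)]=\frac{(M-1)v'(u)}{2M}\bigl\{\E f''(L_{20})-\E f''(L_{11})\bigr\}.
 \label{eq:derivative}
\end{equation}

Let $W=a\Theta Y$ with $\Theta$ uniform on $[1,a]$. By \eqref{eq:shift},
\begin{equation}
 \E f(aY)-\E f(Y)=\int_1^a\E[Yf'(zY)]\dd z=(a-1)\,\E f'(W).
 \label{eq:W}
\end{equation}
Put
\[
 A_1=\frac{aY_1+W+Y_3+\dots+Y_M}M,\qquad A_2=\frac{aW+Y_2+Y_3+\dots+Y_M}M .
\]

\begin{lemma}
\label{lem:W}
The variables $W$, $A_1$ and $A_2$ are in $\cG$. There is a variable $A_3\succeq A_1$ with
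\begin{equation}
 af_{A_2}=f_{A_1}+(a-1)f_{A_3}.
 \label{eq:mixture}
\end{equation}
Moreover $L_{11}\preceq A_1\preceq A_2$ and $L_{11}\preceq L_{20}$.
\end{lemma}

\begin{proof}
Let $\psi(s)=\E e^{-sY}$ and $\psi_j(s)=\psi(a^js)$. By \eqref{eq:shift}, $-\psi'=\psi_1$. So $r=\psi_1/\psi_0\in\cS$ by Fact~\ref{fact:G}. For $1\le z\le a$,
\[
 \ln\frac{\psi(zs)}{\psi(s)}=-\int_1^zs\,r(xs)\dd x .
\]
When $\Im s>0$, the imaginary part of the right side is nonincreasing in $z$. At $z=a$ it is $\arg r(s)\ge-\pi$. Thus $\psi(zs)/\psi(s)\in\cS$ for $1\le z\le a$.

The Laplace transform of $W$ is $I/(a-1)$, where
\[
 I(s)=\int_1^a\psi(azs)\dd z=\frac{\psi_0(s)-\psi_1(s)}s .
\]
Both $\psi(azs)/\psi_1(s)$ and $\psi_2(s)/\psi(azs)$ are in $\cS$, and hence so is $\psi(azs)/(s\psi_2(s))$. Integrating over $z$ gives $I/\psi_1\in\cS$ and $I/(s\psi_2)\in\cS$, and therefore $\psi_2/I\in\cS$. It follows that
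\[
 -sI'/I=1-a\psi_2/I+\psi_1/I
\]
has nonnegative imaginary part when $\Im s>0$. So $-I'/I\in\cS$, and $W,A_1,A_2\in\cG$. Since $I/\psi_1$ is CM, $aY\preceq W$ and $L_{11}\preceq A_1$.

Let $\rho=1/r$. Its derivative is CM, because $\rho(s)/s\in\cS$. The identity $a\psi_0\psi_2/\psi_1^2=1+\rho'$ then gives $L_{11}\preceq L_{20}$. Finally,
\[
 a\,\frac{\E e^{-sMA_2}}{\E e^{-sMA_1}}-1
 =\frac{\psi_1^2-\psi_0\psi_2}{s\psi_1I}
 =\frac{\psi_2}I\cdot\frac{\rho(as)-\rho(s)}s
 =\frac{\psi_2}I\int_1^a\rho'(zs)\dd z .
\]
This is CM and tends to $a-1$ at $0$. So it equals $(a-1)\E e^{-s\zeta}$ for some $\zeta\ge0$. Taking $A_3=A_1+\zeta/M$ gives \eqref{eq:mixture} and $A_1\preceq A_2$.
\end{proof}

\begin{lemma}
\label{lem:sign}
Let $S\in\cG$ be regular and $K>0$. Put $k(\ell)=f_S(K/\ell)$ and $g_{ij}=\E k(L_{ij})$. If $K\le\mode(SA_2)$, then $g_{20}\le g_{11}$. If $K=\mode(SA_2)$, then also $g_{20}=g_{10}$.
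\end{lemma}

\begin{proof}
Differentiating $f_{SA}(K)=\E[f_S(K/A)/A]$ gives $\E k'(A)=-Kf'_{SA}(K)$. With $\gamma=(a-1)K/M$, equations \eqref{eq:W} and \eqref{eq:mixture} give
\[
 g_{10}-g_{11}=\gamma f'_{SA_1}(K),\qquad g_{10}-g_{20}=a\gamma f'_{SA_2}(K),\qquad g_{11}-g_{20}=(a-1)\gamma f'_{SA_3}(K).
\]
The middle identity proves the second claim, and it gives $g_{20}\le g_{10}$ when $K\le\mode(SA_2)$. If $K\ge\mode(SA_1)$, the first identity gives $g_{10}\le g_{11}$, because $SA_1\in\cG$. Otherwise $K\le\mode(SA_3)$ by Lemma~\ref{lem:order} and \eqref{eq:mode}, and the third identity gives $g_{20}\le g_{11}$.
\end{proof}

\subsection{The interpolation}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
For $0\le u\le t^2$, let $L^{(1)},\dots,L^{(E)}$ be independent copies of $L$, and put
\[
 w=E\{v(t^2)-v(u)\},\qquad H(u)=\E\Bigl(1-V_w\prod_{n=1}^EL^{(n)}\Bigr)_+ .
\]
The function $H$ is continuous, with $H(0)=2\Phi(\mu/2)-1$ and $H(t^2)=\tau$. We fix $0<u<t^2$ and show that $H'(u)\le0$. Since $w>0$, averaging over $V_w$ makes the integrand smooth.

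\emph{Step 1, reduction to one mode.} Let $R=V_w\prod_{n\ge2}L^{(n)}$ and $f(\ell)=\E(1-R\ell)_+$. Then $f''(\ell)=\ell^{-3}f_R(1/\ell)$. By the chain rule, symmetry between the epochs and $w'=-Ev'$, the derivative $H'(u)$ is $E$ times the left side of \eqref{eq:derivative}, with $f$ held fixed. So we need $\E f''(L_{20})\le\E f''(L_{11})$.

Expand each $(L^{(n)})^3$ into monomials and apply \eqref{eq:shift}. This writes $x^3f_R(x)$ as a positive combination of densities $f_S(x)$, where
\[
 S=e^{3w}V_w\prod_{n\ge2}B_n
\]
and each $B_n$ has the form $\frac1M\sum_ja^{m_j}Y_j$ with nonnegative integers $m_j$ of sum $3$. Each such $S$ is regular and in $\cG$. By Lemma~\ref{lem:sign} it suffices to prove $\mode(SA_2)\ge1$.

The nonzero exponents of $B_n$ are $(1,1,1)$, $(2,1)$ or $(3)$. In each case $B_n\succeq L_{11}$, by self-decomposability and $L_{20}\succeq L_{11}$. Applying Lemma~\ref{lem:order} to one factor at a time gives $SA_2\succeq S_0A_2$, where
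\[
 S_0=e^{3w}V_w\prod_{n\ge2}L_{11}^{(n)} .
\]
By \eqref{eq:mode}, it remains to prove that $K:=\mode(S_0A_2)$ is at least $1$.

Put $k(\ell)=f_{S_0}(K/\ell)$, $g_{ij}=\E k(L_{ij})$ and $\Pi=S_0L_{11}\in\cG$. Lemmas~\ref{lem:order} and~\ref{lem:W} give $\Pi\preceq S_0A_2$. Together with Lemma~\ref{lem:sign}, this shows that
\begin{equation}
 g_{20}=g_{10}\le g_{11},\qquad f_\Pi\text{ is nonincreasing on }[K,\infty).
 \label{eq:atmode}
\end{equation}

\emph{Step 2, one epoch.} If $E=1$, then $\ln S_0\sim N(5w/2,w)$, so $f_{S_0}(e^wx)=e^wf_{S_0}(x)/x$. By \eqref{eq:atmode}, \eqref{eq:bias} and $J\le L^2$,
\[
 \frac{e^w}Kg_{11}=f_\Pi(e^wK)\le f_\Pi(K)=\E\Bigl[k(L)\frac JL\Bigr]\le\E[k(L)L]=g_{10}\le g_{11}.
\]
Hence $K\ge e^w>1$. In the remaining steps we assume $D\ge c_1/e$.

\emph{Step 3, two weighted moments.} Put $c(u)=(a-1)/M$ and $D(u)=\E[L\ln L]=\E\ln L_{10}$. By \eqref{eq:bias} and \eqref{eq:atmode},
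\begin{equation}
 \E[k(L)(L^2-J)]=\frac{ag_{20}-g_{11}}M\le c(u)\,g_{10}
 \label{eq:cost}
\end{equation}
and
\[
 \E[k(L_{10})L_{10}]=\frac{ag_{20}+(M-1)g_{11}}M\ge g_{10}\,\E L_{10}.
\]
The function $k$ is unimodal, since $S_0\in\cG$, and it vanishes at $0$ and $\infty$. So Fact~\ref{fact:chord} applies to the signed density $(k-g_{10})f_{L_{10}}$, whose first moment is nonnegative by the last display. With the concave increasing function $\ln$, it gives
\begin{equation}
 \E[k(L)L\ln L]=\E[k(L_{10})\ln L_{10}]\ge D(u)\,g_{10}.
 \label{eq:gain}
\end{equation}

\emph{Step 4, the conditional mean of one factor.} Let $\kappa=e^{w/E}>1$. Apply \eqref{eq:derivative} to $\ell\ln\ell$. Its second derivative decreases and $L_{11}\preceq L_{20}$, so $D'\le v'/2$. Consequently
\[
 D(u)+\ln\kappa\ge D(t^2)=D\ge\frac{c_1}e\ge\frac{1+c_1-\kappa}e=\frac{\kappa\,c(u)}e .
\]
Now use $\ln(\kappa\ell)/\ell\le\kappa/e$ and $J\le L^2$, and then \eqref{eq:cost} and \eqref{eq:gain}, to obtain
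\begin{align*}
 \E\Bigl[k(L_{11})\frac{\ln(\kappa L_{11})}{L_{11}}\Bigr]
 &=\E[k(L)L\ln(\kappa L)]-\E\Bigl[k(L)(L^2-J)\frac{\ln(\kappa L)}L\Bigr]\\
 &\ge g_{10}\bigl\{D(u)+\ln\kappa-\kappa\,c(u)/e\bigr\}\ge0 .
\end{align*}
Given $\Pi=K$, the density of $L_{11}$ is proportional to $k(\ell)\ell^{-1}f_{L_{11}}(\ell)$. Therefore $\E[\ln L_{11}\mid\Pi=K]\ge-w/E$.

\emph{Step 5, adding the factors.} The variable $\ln\Pi$ is the sum of $\Xi\sim N(5w/2,w)$ and $E$ independent copies of $\ln L_{11}$. Its density is $p(x)=e^xf_\Pi(e^x)$, and $(\ln p)'(\ln K)\le1$ by \eqref{eq:atmode}. Differentiating the Gaussian convolution gives Tweedie's formula
\[
 \E[\Xi\mid\Pi=K]=\tfrac52w-w(\ln p)'(\ln K)\ge\tfrac32w .
\]
The other $E$ terms are exchangeable, so Step~4 gives
\[
 \ln K=\E[\ln\Pi\mid\Pi=K]\ge\tfrac32w-w>0 .
\]
Thus $H'(u)\le0$, and $\tau=H(t^2)\le H(0)$.
\end{proof}

\subsection{The convexity argument}

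\begin{proof}[Proof of Proposition~\ref{prop:convex}]
\emph{Step 1, a lognormal comparison variable.} The function $\ln\Lambda$ is convex in the $EM$ Gaussian coordinates. It equals $t/M$ times their sum plus a function of their differences, and these two parts are independent. So it has a positive continuous density on $\mathbb R$. By Fact~\ref{fact:ehrhard} we may realize $\Lambda$ as $e^{g(Z)}$, where $g$ is a convex increasing bijection of $\mathbb R$.

Let $g(z_0)=0$, and choose $\beta>0$ such that $\Lambda'=e^{\beta(Z-z_0)}$ satisfies $\E(\Lambda'-1)_+=\tau$. Then $\Lambda$ and $\Lambda'$ have the same integral over $\{Z>z_0\}$. The ratio $g(z)/(z-z_0)$ is nondecreasing, so it takes the value $\beta$ at some $z_1>z_0$. Hence $\Lambda\ge\Lambda'$ for $Z\le z_0$ and for $Z\ge z_1$, and $\Lambda\le\Lambda'$ in between. For a differentiable convex $f$, on $\{Z>z_0\}$ we have
\[
 f(\Lambda)-f(\Lambda')\ge f'(\Lambda')(\Lambda-\Lambda')\ge f'(e^{g(z_1)})(\Lambda-\Lambda').
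\]
It follows that
\begin{equation}
 \E[f(\Lambda);Z>z_0]\ge\E[f(\Lambda');Z>z_0].
 \label{eq:right}
\end{equation}
In particular $\E\Lambda'\le1$ and $\E\Lambda'^2\le e^{\mu^2}$. Write $\E\Lambda'=e^{-x}$ and $d=\beta-z_0$. Then
\begin{equation}
 x\ge0,\qquad z_0=\frac\beta2+\frac x\beta,\qquad 2\beta d=\beta^2-2x\le\mu^2 .
 \label{eq:params}
\end{equation}
We have $\tau=C(x,\beta)$, where $C(x,\beta)=\E(e^{-x}V_{\beta^2}-1)_+$. With $d=\beta/2-x/\beta$, the derivatives of this function are $\partial_xC=-e^{-x}\Phi(d)$ and $\partial_\beta C=e^{-x}\varphi(d)$.

\emph{Step 2, large $\mu$.} Let $m=\max\{\mu,0.64\}$ and $\beta_y=\sqrt{m^2+2y}$ for $y\ge0$. By \eqref{eq:params}, $\tau\le C(x,\beta_x)$. With $d_y=m^2/(2\beta_y)>0$,
\[
 \frac{\mathrm d}{\mathrm dy}C(y,\beta_y)=\frac{e^{-y}}{\beta_y}\bigl\{\varphi(d_y)-\beta_y\Phi(d_y)\bigr\}.
\]
Since $\Phi(d_y)\ge\frac12+d_y\varphi(d_y)\ge(\sqrt{\pi/2}+d_y)\varphi(d_y)$, we have
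\[
 \beta_y\Phi(d_y)/\varphi(d_y)\ge\sqrt{\pi/2}\,m+m^2/2>1 .
\]
So the derivative is negative, and $\tau\le C(0,m)=2\Phi(m/2)-1$.

Now suppose that \eqref{eq:main} fails, and write $\tau=2\Phi(\delta)-1$. Then $\mu<2\delta\le m$, which forces $\mu<2\delta\le0.64$. Also $C(0,2\delta)=\tau\le C(0,\beta)$, so $\beta\ge2\delta$. By \eqref{eq:params}, $d\le\delta\le z_0$.

\emph{Step 3, a lower bound on the divergence.} Put $p=\Pr(Z>z_0)$ and $q=p+\tau=\E[\Lambda;Z>z_0]$. Then $p\le p_0:=\Phi(-\delta)=(1-\tau)/2$.

Let $O_b$ be $N(b,1)$ conditioned to be positive, and let $\bar O_b=O_b/\E O_b$. The mean $\E O_b$ increases in $b$, since its derivative is a variance. The log-density of $\bar O_b$ is quadratic with leading coefficient $-(\E O_b)^2/2$. So if $d<\delta$, the density of $\bar O_\delta$ exceeds that of $\bar O_d$ on an interval. Both means are one, so this interval is bounded away from $0$ and $\infty$. Fact~\ref{fact:chord} gives
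\begin{equation}
 \E e^{-y\bar O_\delta}\le\E e^{-y\bar O_d},\qquad y\ge0,
 \label{eq:overshoot}
\end{equation}
which is trivial when $d=\delta$. Let $h(y)=-\ln\E e^{-y\bar O_\delta}$. This is a concave increasing bijection of $[0,\infty)$ with $h(y)\le y$.

Completing the square gives $\E[\Lambda'f(Z-z_0);Z>z_0]=q\,\E f(O_d)$. With $y=\beta\,\E O_d$, this yields
\[
 \E e^{-y\bar O_d}=p/q,\qquad \E[\Lambda'\ln\Lambda';Z>z_0]=qy .
\]
By \eqref{eq:overshoot}, $y\ge h^{-1}(\eta)$, where $\eta=\ln(q/p)$. Apply \eqref{eq:right} on $\{Z>z_0\}$ and Jensen's inequality on its complement. Since $q=\tau/(1-e^{-\eta})$,
\[
 ED=\E[\Lambda\ln\Lambda]\ge\Psi(p):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}+\tau\,\frac{h^{-1}(\eta)-\eta}{\eta}\cdot\frac{\eta}{1-e^{-\eta}} .
\]
For fixed $\tau$, the function $\Psi$ is nonincreasing on $(0,p_0]$. Indeed, the sum of the first two terms is convex in $p$, and its derivative at $p_0$ is $2(\eta-\sinh\eta)\le0$. The last two fractions are nonnegative and nondecreasing in $\eta$, and $\eta$ decreases in $p$. Hence $ED\ge\Psi(p_0)$.

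\emph{Step 4, evaluation.} The identities of Step~3 for $\beta=2\delta$ and $z_0=\delta$ show that $h^{-1}(\eta)=2\delta\,\E O_\delta$ at $p=p_0$. As $\E O_\delta=\delta+\varphi(\delta)/\Phi(\delta)$,
\[
 \Psi(p_0)=2\delta\varphi(\delta)+\delta^2(1+\tau)-(1-\tau)\artanh\tau .
\]
The power series of $\artanh$ gives $(1-\tau)\artanh\tau\le\tau-\tau^2+\tau^3/3$. Because $\varphi$ decreases on $[0,\delta]$,
\[
 \tau-2\delta\varphi(\delta)=2\int_0^\delta z^2\varphi(z)\dd z\le\tau\delta^2/3 .
\]
Using also $\tau\le\delta$, we get
\[
 \Psi(p_0)\ge\delta^2+\tau^2+\frac{\tau(2\delta^2-\tau^2)}3\ge\delta^2+\tau^2\Bigl(1+\frac\delta3\Bigr).
\]
Finally, $\tau\ge\sqrt{2/\pi}\,\delta(1-\delta^2/6)$, so $\tau^2\ge\frac2\pi\delta^2(1-\delta^2/3)$. For $\delta\le0.32$ we have $(1+\delta/3)(1-\delta^2/3)\ge1$. Therefore
\[
 ED\ge\Bigl(1+\frac2\pi\Bigr)\delta^2\ge\frac{\pi+2}{4\pi}\,\mu^2 .\qedhere
\]
\end{proof}

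\subsection{Optimality and the corollaries}

As in \citet[Appendix~B.3]{EvD}, the sum of all coordinates is $N(0,EM)$ under $P_M^{\otimes E}$ and $N(Et,EM)$ under $Q_M^{\otimes E}$. Hence
\begin{equation}
 \tau\ge2\Phi\bigl(\tfrac t2\sqrt{E/M}\bigr)-1 .
 \label{eq:lower}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The condition $c_E=c$ fixes $\mu$ and gives $Et^2/M=(E/M)\ln\{1+M(e^{\mu^2/E}-1)\}$. This equals $\mu^2$ when $M=1$, and for every fixed $M$ it tends to $\mu^2$ as $E\to\infty$. Combine \eqref{eq:lower} with Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sigma}]
The parameter $\mu$ decreases in $\sigma$ and equals $\mu_\lambda$ at $\sigma_\star$. So Theorem~\ref{thm:main} gives the first claim and $\sigma_\lambda\le\sigma_\star$. Put $y=M\mu_\lambda^2/E$. From $e^x-1\ge x$ and $\ln(1+y)\ge2y/(2+y)$,
\[
 \sigma_\star^2\le\frac1{\ln(1+y)}\le\frac1y+\frac12 .
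\]
The middle term is the square of the second formula, and \eqref{eq:lower} gives $\sigma_\lambda^2\ge1/y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Let $V=V_{\mu^2}$ and $b(K)=\E(K-\Lambda)_+-\E(K-V)_+$. Then $b(0)=b(\infty)=0$, and $b(1)\le0$ by Theorem~\ref{thm:main}. The derivative $b'(e^x)$ has the sign of
\[
 \chi(x)=\Phi^{-1}(\Pr(\ln\Lambda\le x))-x/\mu-\mu/2,
\]
which is concave by Fact~\ref{fact:ehrhard}. Suppose $b(K)>0$ for some $K<1$. Then $\chi$ is positive somewhere below $\ln K$ and negative somewhere in $(\ln K,0)$. By concavity it is negative on $[0,\infty)$, so $b(\infty)<0$, a contradiction. Thus $b\le0$ on $[0,1]$.

For $K\le1$, a test with type-I error at most $\alpha$ and type-II error $\beta$ therefore satisfies
\[
 K\alpha+\beta\ge\E\min\{K,\Lambda\}\ge\E\min\{K,V\}.
\]
At $K=\exp\{\mu\Phi^{-1}(1-\alpha)-\mu^2/2\}$ the right side is $K\alpha+G_\mu(\alpha)$. This $K$ is at most $1$ when $\alpha\ge\Phi(-\mu/2)$, which proves the first claim.

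If the inequality held for all $\alpha$, minimizing $K\alpha+\beta$ over tests would give $b(K)\le0$ for all $K$. Then $\E\Lambda^3-e^{3\mu^2}=6\int_0^\infty Kb(K)\dd K\le0$. But for $M\ge2$ we have $\E L_{20}-\E L_{11}=(a-1)^2/M>0$, so \eqref{eq:derivative} with $f(\ell)=\ell^3$ gives $\partial_u\ln\E L^3>3v'(u)$. Integrating gives $\E\Lambda^3>e^{3\mu^2}$, a contradiction.
\end{proof}

\end{document}
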